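# ON THE VALUE OF A LEARNING MEMORY IN CREEPING RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

Creeping random search is studied when the steps change the performance index by independent, identically distributed amounts, the mean absolute change is at most the noise level, and the noise is additive and gaussian. Points can only be stored, observed and stepped from. If an unlimited memory permits a progress $S$ per observation, then a memory of $T$ points permits $S^{1+2/(3T+3)}$, up to logarithmic factors, for every step distribution. One simple family of distributions shows that this exponent cannot be improved by any procedure, for any $T$. The proof also determines $S$, up to logarithmic factors, for each step distribution.

## I. Introduction

Suppose that a function $Q$ is to be minimized from noisy measurements, and that new candidates are made by randomly perturbing old ones. This is creeping random search. The method of Matyas [2] retains a single basepoint. Gurin [3] compares the basepoint with each trial point by averaging new observations of both.

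Devroye [1] added a learning memory of $T$ earlier points, from which the search may continue at a later time. He expected this memory to raise the rate of convergence and to lower the number of observations. His convergence theorem, however, holds equally for an empty, a finite and a growing memory. It leaves open what the memory is worth.

Without noise, keeping only the best point is optimal for monotone perturbations [5], although specially built functions can require a population [6]. With noise, there are rates for particular evolution strategies [7], for repeated sampling [8], for blind search with running averages [4], and for hill-climbing without re-evaluation [10]. Populations are known to make certain standard algorithms more tolerant of noise [9]. The speed of a branching random walk under a prescribed selection rule is studied in [11] and, for noisy selection, in [12]. Under assumptions on a learned generator, [13] compares different depths of memory. These works analyze given algorithms. To know the value of a memory, one needs bounds that cover all algorithms using it.

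In this paper such bounds are obtained for a single homogeneous hill, described in section II. In a deterministic environment of this kind, memory is useless. In a noisy one we show the following.

(i) In the worst case over step distributions, a memory of $T$ points turns the optimal speed $S$ into $S^{1+2/(3T+3)}$, up to logarithmic factors. Thus every additional point improves the exponent.

(ii) The optimal speed $S$ is given, up to logarithmic factors, by one explicit inequality for the step distribution.

The memory is needed for undoing mistakes. Small losses are noticed late and large losses early, and each kind requires a stored point of a suitable age. Nested checks with rollback go back to Schulman's work on noisy communication [14], where geometrically spaced return points have also been used to save memory [15]. We borrow that architecture. The potential in the proof of Theorem 2 is of the Azéma–Yor type [16], and Lemma 1 is a standard gaussian estimate. To our knowledge, the theorems themselves are new.

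## II. Problem Formulation

The search starts at $W_0$ and at each moment *holds* some points. Three operations are available.

(i) *Step* from a held point $w$. A new held point $w'$ is created. The *gain* $X=Q(w)-Q(w')$ has distribution $\mu$, is independent of the past, and is not revealed.

(ii) *Observe* a held point $w$. The response is $Q(w)+\xi$, where the $\xi$ are independent standard gaussian random variables.

(iii) *Discard* a held point. It cannot be recovered.

Decisions may be randomized. They may depend on $\mu$, on $Q(W_0)$, on the budget and on all past operations and responses. They may not depend on the coordinates of the points. One example is a linear $Q$ with identically distributed perturbations, searched by a rule that looks only at measured losses. Another is a black-box operator that edits a design, each edit having an independent additive effect.

A procedure with budget $n$ makes at most $n$ observations and at most $n$ steps, and then selects a held point $W_n$. The bound on steps is automatic if, as in [1], every trial point is observed. A procedure has *memory $T$* if it never holds more than $T+2$ points: a basepoint, a trial point and $T$ others. The storage of numbers is not restricted. The *optimal speed* is

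$$S_T(\mu)=\limsup_{n\to\infty}\ \sup\ \frac1n\,E\{Q(W_0)-Q(W_n)\},\qquad 0\le T\le\infty, \tag{1}$$

where the supremum is over all procedures with budget $n$ and memory $T$.

We assume throughout that

$$E|X|\le1,\qquad P\{X>0\}>0. \tag{2}$$

Clearly $S_T\le E\{X_+\}\le1$. Without noise, the rule of Matyas attains $E\{X_+\}$ with $T=0$.

For $0<D\le1$ and $v>0$, define

$$\varphi_{D,v}(x)=\begin{cases}-1/x^2, & x<-D,\\ (2x+x^2/D)/D^3, & |x|\le D,\\ x/v, & x>D,\end{cases}$$

$$V(\mu)=\sup\{v>0:\ E\,\varphi_{D,v}(X)\ge1\ \text{ for some } D\in[v^{1/3},1]\}. \tag{3}$$

By (2), $0<V\le1$. The inequality in (3) can be read as a balance sheet kept in observations. Each step costs one. A loss of size $x>D$ costs the $x^{-2}$ observations needed to notice it. A gain $x>D$ buys $x/v$ observations at speed $v$. Smaller steps contribute through their mean and their second moment.

We write $\ell(x)=\log(e/x)$ and $\gamma_T=2/(3T+3)$, with $\gamma_\infty=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

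## III. The Optimization Procedure

A *design of depth $T$* consists of integers $1=t_0,t_1,\dots,t_T$, each dividing the next, sample sizes $N_0,\dots,N_T$, and thresholds $\theta_0,\dots,\theta_T$. It defines *moves* recursively.

(i) A move of order $0$ is one step, followed by a test of order $0$.

(ii) A move of order $j\ge1$ is a succession of $t_j/t_{j-1}$ moves of order $j-1$, called its *submoves*, followed by a test of order $j$.

(iii) In a test of order $j$, the starting point and the end point of the move are each observed $N_j$ times. The move is *kept* if the average at the end, minus the average at the start, is less than $\theta_j$. Otherwise it is *undone*, and the search returns to the starting point.

The procedure repeats moves of order $T$. It holds the starting points of the current moves of orders $0,\dots,T$ and one trial point, so it has memory $T$. Its speed is the expected net gain of a move of order $T$, divided by the fixed number of observations in that move.

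**Remarks:** For $T=0$ this is Gurin's rule. In our designs $\theta_j>0$ for $j<T$, so the lower tests remove only evident losses. The last test has $\theta_T\le0$ and selects improvements. If $Z$ is the gain of a move before its test, the move is kept exactly when $Z+\zeta>-\theta_j$, where $\zeta$ is an independent centered gaussian variable of variance $2/N_j$.

## IV. Theorems On The Speed Of Search

All statements refer to the environment of section II, under condition (2).

**Theorem 1:** Put $S=S_\infty(\mu)$. For every $\mu$ and every $T\ge0$,

$$S_T(\mu)\ge c\,S^{1+\gamma_T}/\ell(S)^{14}.$$

There are distributions with arbitrarily small $S>0$ such that, for all $T\ge0$ simultaneously,

$$S_T(\mu)\le C\,S^{1+\gamma_T}\,\ell(S)^{25}.$$

In particular, for each finite $T$,

$$\lim_{s\downarrow0}\ \sup_{\mu:\,S_\infty(\mu)\le s}\ \frac{\log S_T(\mu)}{\log S_\infty(\mu)}=1+\frac{2}{3T+3}.$$

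Theorem 1 rests on three results whose proofs are in the Appendix.

**Theorem 2:** For every $\mu$, we have $S_\infty(\mu)\le C\,V\,\ell(V)^2$, where $V=V(\mu)$.

**Theorem 3:** For every $\mu$ and $0\le T\le\infty$, some design of finite depth at most $T$ has speed at least $c\,V^{1+\gamma_T}/\ell(V)^{10}$.

For $0<b\le1/4$, let $\mu_b$ be the following distribution. With probability $1/2$ the gain is $b$. With probability $1/2$ it is $-Y$, where $Y$ has density $2y$ on $[0,1]$.

**Theorem 4:** We have $b/(4\ell(b))\le V(\mu_b)\le 3b/2$, and for every $T\ge0$,

$$S_T(\mu_b)\le C\,b^{1+\gamma_T}\,\ell(b)^6.$$

**Proof of Theorem 1:** Theorems 2 and 3 give

$$cV/\ell(V)^{10}\le S\le CV\ell(V)^2. \tag{4}$$

Hence $\ell(V)$ and $\ell(S)$ are within constant factors of each other. Insert $V\ge cS/\ell(S)^2$ in Theorem 3 and use $\gamma_T\le2/3$. This is the first assertion. For $\mu_b$, (4) and Theorem 4 give $cb/\ell(b)^{11}\le S\le b$, so the second assertion follows from Theorem 4. ∎

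**Remark 1:** The exponent has a simple origin. Under $\mu_b$, losses much smaller than $b^{1/3}$ can be afforded, while larger ones must be removed. Losses of size about $x$ occur once in about $x^{-2}$ steps and take about $x^{-2}$ observations to detect. So the ages from $1$ to $b^{-2/3}$ have to be covered by $T+1$ return points. Some gap between consecutive ages has ratio at least $b^{-\gamma_T}$, and the search must slow down by that factor.

**Remark 2:** By Theorem 1, as $S\to0$, a memory of order $\ell(S)/\log\ell(S)$ is sufficient to come within a fixed power of $\ell(S)$ of the optimal speed. For the distributions $\mu_b$ it is also necessary.

**Remark 3:** If $E\{X^2\}<\infty$, the bound of Theorem 3 is attained without knowing $\mu$. Enumerate the designs of depth at most $T$ with rational thresholds. These suffice, since by dominated convergence the speed is continuous in the thresholds.

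In stage $i$, try each of the first $i$ designs for $i^4$ moves. Estimate the net gain of each kept move by one extra observation at each end. The resulting estimates of the speeds are unbiased and have variance at most $(E\{X^2\}+2)/i^4$. By Chebyshev's inequality, all of them are correct within $1/i$, except with probability $O(1/i)$.

Then run the apparently best design for $i$ times as many observations as the whole past and the next trial period together. The trial periods become negligible, and all speeds lie in $[-1,1]$. The lower limit of the expected progress per observation is therefore at least the speed of every enumerated design.

## V. Conclusion

For creeping search on a noisy homogeneous hill, the expectation expressed in [1] is correct and can be made quantitative. A learning memory can improve the speed by a power. Each further point improves the worst-case exponent, and no fixed finite memory is adequate for all step distributions. The nested procedure of section III achieves the best exponent at every memory size.

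The results have limits. For finite $T$ the exponent is exact in the worst case over $\mu$; we have not determined $S_T(\mu)$ for each individual $\mu$. The powers of the logarithms are not optimized. Step distributions that change with the position, and procedures that use coordinates or recombine points, are not covered.

## VI. Appendix

The steps form a tree rooted at $W_0$. The *lineage* of a point is the sequence of steps leading to it. A point lies *below* a step $f$ if $f$ is in its lineage. An observation of such a point, or a step from it, is also said to be below $f$. We number the steps in the order in which they are made.

Fix a number $f\le n$. Without changing the law of the search, we may draw the noise of the successive observations below $f$ from one sequence $\xi'_1,\xi'_2,\dots$, and all other noise from a second sequence. Let $\mathcal G_f$ be generated by the second sequence, the random numbers of the procedure, and all gains other than $X_f$. Everything that happens before step $f$ is $\mathcal G_f$-measurable.

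Call an event *$N$-early for $f$* if it is determined by $\mathcal G_f$ and by the course of the search before the response to the $N$-th observation below $f$ is read. If there is no such observation, the whole course of the search may be used.

**Lemma 1:** Let $L\ge1$, $\varepsilon=e^{-L}$, $d>0$ and $N=1+\lfloor 1/(2Ld^2)\rfloor$. If $A$ is $N$-early for $f$ and $h(x)=P\{A\mid\mathcal G_f,X_f=x\}$, then for all $x,x'$,

$$h(x')+\varepsilon\le e^{|x'-x|/d}\,(h(x)+\varepsilon).$$

**Proof:** Put $k=N-1$. Given $\mathcal G_f$, the event $A$ says that $(x+\xi'_1,\dots,x+\xi'_k)$ falls in a fixed Borel set. If $k=0$, then $h$ is constant. Otherwise $h'(x)=E\{R\,I_A\}$ with $R=\xi'_1+\dots+\xi'_k$. With $\rho=\sqrt{2kL}\le1/d$,

$$|h'|\le\rho h+E(R-\rho)_+\le\rho h+\sqrt k\,e^{-L}\le\rho\,(h+\varepsilon).$$

Integrate the resulting bound on the derivative of $\log(h+\varepsilon)$. ∎

For $d>0$, write

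$$M_d=E\{X;|X|\le d\},\quad s_d=E\{X^2;|X|\le d\},\quad J_d=E\{X;X>d\},\quad \Lambda_d=E\{X^{-2};X<-d\}.$$

**Lemma 2:** Let $v\le D^3\le1$, $E\varphi_{D,v}(X)\ge1$ and $\delta=D/100$. There is a number $A\ge1$ such that

$$s_\delta\le AD^4,\quad |M_\delta|\le CA\delta^3,\quad P\{X>\delta\}\le CA\delta^2,\quad \Lambda_\delta\le CA, \tag{5}$$

and at least one of the following holds:

(a) $J_\delta\ge Av/32$;

(b) $M_\delta+s_\delta/D\ge AD^3/16$.

**Proof:** Take $A=1+\Lambda_D+(|M_D|+s_D/D+J_D)/D^3$. The bounds (5) follow from

$$|M_\delta|\le|M_D|+s_D/\delta,\quad P\{X>\delta\}\le J_D/D+s_D/\delta^2,\quad \Lambda_\delta\le\Lambda_D+s_D/\delta^4.$$

Put $g=M_D+s_D/D$ and $B=1+\Lambda_D+s_D/D^4$. The hypothesis reads $J_D/v+2g/D^3\ge B$. Also $A\le2B+|g|/D^3+J_D/v$.

If $g\ge0$, these give $A\le3J_D/v+5g/D^3$. If $g<0$, they give $A\le3J_D/v$. Thus $J_D\ge Av/8$, which implies (a), or $g\ge AD^3/8$.

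In the latter case, note that $x+x^2/D$ is nonpositive on $[-D,-\delta)$ and at most $2x$ on $(\delta,D]$. Hence $g\le M_\delta+s_\delta/D+2J_\delta$, and (b) holds if (a) fails. ∎

The next lemma says that a procedure can seldom give up its nearby return points many times without accepting a loss.

Let step $f$ be below step $u$. We say that $f$ is *sealed under $u$* at a given moment if some held point lies below $f$, and every held point below $u$ lies below $f$. From then on, every held point below $u$ lies below $f$. Two facts follow.

(i) All steps that are ever sealed under $u$ lie on one lineage.

(ii) When $f$ is sealed under $u$, so is every step between $u$ and $f$.

Now take $\mu=\mu_b$, $b\le x\le1$, $L\ge1$ and $\varepsilon=e^{-L}$. Call a step *good* if $X=b$, and *bad* if $x/2<-X\le x$. A step is bad with probability $p=3x^2/8$. Put

$$N=1+\lfloor1/(8Lx^2)\rfloor,\qquad K=\lceil4L/p\rceil. \tag{6}$$

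We say that $f$ is *sealed early* under $u$ if it is sealed under $u$ at some moment when fewer than $N$ observations have been made below $f$. Given an integer $H\ge1$, a good step $u$ is *exceptional* if some segment $(u,f]$ of a lineage contains no bad step, at most $H$ good steps, and $K$ good steps sealed early under $u$.

**Lemma 3:** For every procedure with budget $n$, the expected number of exceptional steps is at most $3\varepsilon Hn$.

**Proof:** For $i\ge1$, let $a_i$ be the expected number of good steps that satisfy the definition with $i$ in place of $K$. Put $a_0=n$.

Fix $i\ge1$. For a step $f$ and $1\le k\le H$, let $u$ be the $k$-th good step above $f$, counting backwards along the lineage, if there is one. This $u$ is $\mathcal G_f$-measurable. Let $A_{f,k}$ be the event that all of the following hold:

- $f$ is sealed early under $u$;
- no bad step lies strictly between $u$ and $f$;
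- exactly $i-1$ good steps strictly between them are sealed early under $u$.

By fact (ii), $A_{f,k}$ is $N$-early for $f$. Let $h_{f,k}$ be the corresponding function of Lemma 1.

By fact (i), for each $u$ this event holds for at most one step $f$ that is good or bad. If there is such an $f$ and $i\ge2$, then $u$ is counted in $a_{i-1}$. Let $a_i'$ be the expected number of pairs $(f,k)$ for which $A_{f,k}$ holds and $f$ is bad. Then

$$a_i+a_i'\le a_{i-1},\qquad a_i=\tfrac12\sum_{f,k}E\,h_{f,k}(b).$$

A bad gain $z$ is within $2x$ of $b$. Lemma 1 with $d=2x$ therefore gives $h_{f,k}(z)\ge h_{f,k}(b)/e-\varepsilon$. Hence $a_i'\ge(2p/e)a_i-p\varepsilon Hn$, and

$$(1+p/2)\,a_i\le a_{i-1}+p\varepsilon Hn.$$

Iteration yields $a_K\le n(1+p/2)^{-K}+2\varepsilon Hn\le3\varepsilon Hn$. ∎

### Proof of Theorem 2

Put $v=2V$. We may assume $v\le10^{-4}$, since $S_\infty\le1$. By (3),

$$E\varphi_{D,v}(X)<1\qquad\text{for all } D\in[v^{1/3},1]. \tag{7}$$

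Taking $D=1$ gives $J_1\le2v$. Let

$$\varepsilon=v,\quad L=\log(1/v),\quad d_k=2^{-k},\quad N_k=1+\lfloor1/(2Ld_k^2)\rfloor,\quad B_m=\sum_{k=0}^m d_k^{-3}.$$

Let $K$ be the largest integer with $B_Kv\le10^{-4}$. Then $1/B_K\le Cv$ and $K+1\le CL$. Append $N_K$ observations of $W_n$ to the procedure, and put $n'=n+N_K$.

*A pathwise inequality.* Let $\mathcal T_k$ be the set of steps below which at least $N_k$ observations are made. It contains the lineage of $W_n$, and with each step it contains all steps above it. Its terminal steps have disjoint sets of observations below them. So $\mathcal T_k$ splits into at most $n'/N_k\le2Ln'd_k^2$ chains of consecutive steps.

For a step $f$ from $w$, let $y_f\le0$ be the least value of $Q$ on the path from $W_0$ to $w$, minus $Q(w)$. A step immediately following $f$ has $y=\min(0,y_f+X_f)$. The sum of $(y_f+X_f)_+$ over the lineage of $W_n$ is at least $Q(W_0)-Q(W_n)$. Define

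$$F_k(y)=\begin{cases}d_ke^{y/d_k},&y\le0,\\ d_k+y,&y>0,\end{cases}\qquad \Delta_k(y,x)=F_k(y+x)-F_k(y).$$

We have $F_k(z)=z_++F_k(\min(0,z))$. By telescoping, the sum of $\Delta_k(y_f,X_f)$ along a chain is at least the sum of $(y_f+X_f)_+$, minus $d_k$. Therefore

$$Q(W_0)-Q(W_n)\le\sum_{f\in\mathcal T_k}\Delta_k(y_f,X_f)+2Ln'd_k^3.$$

Multiply by $d_k^{-3}$, sum over $k\le K$, and take expectations:

$$B_K\,E\{Q(W_0)-Q(W_n)\}\le\sum_{f=1}^nE\sum_{k=0}^Kd_k^{-3}I_{\{f\in\mathcal T_k\}}\Delta_k(y_f,X_f)+2L(K+1)n'. \tag{8}$$

It suffices to show that each term of the sum over $f$ is at most $3$.

*One step.* Condition on $\mathcal G_f$, which fixes $y=y_f$. Let $h_k(x)$ be the conditional probability that $f\in\mathcal T_k$, given $X_f=x$. This event is $N_k$-early for $f$. Put $\bar h_k=h_k+\varepsilon$ and $w_k=\bar h_k(0)e^{y/d_k}$. Then

$$2\ge w_0\ge w_1\ge\dots\ge w_K\ge0.$$

Since $\Delta_k\ge-1$, we have $h_k\Delta_k\le\bar h_k\Delta_k+\varepsilon$. There are three ranges of $x$.

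If $x\le d_k$, use $\Delta_k(y,x)\le d_ke^{y/d_k}(e^{x/d_k}-1)$, whose right side has the sign of $x$. By Lemma 1, $\bar h_k(x)\le\bar h_k(0)e^{x/d_k}$ for $x\ge0$, and the reverse inequality holds for $x\le0$. Thus

$$\bar h_k(x)\Delta_k(y,x)\le w_k\chi_k(x),\qquad \chi_k(x)=d_k\,(e^{2x/d_k}-e^{x/d_k}).$$

If $d_i<x\le2d_i$ with $1\le i\le k$, then $\bar h_k(x)\le\bar h_i(x)\le e^2\bar h_i(0)$. By convexity of $F_k$,

$$\Delta_k(y,x)\le x\min(1,e^{(y+x)/d_k})\le x\min(1,e^{(y+x)/d_i})\le x\,e^2e^{y/d_i}.$$

Thus $\bar h_k\Delta_k\le e^4w_ix$.

If $x>1$, then $h_k\Delta_k\le x$.

Collecting the three bounds, the conditional expectation of the term for $f$ in (8) is at most

$$B_K(\varepsilon+J_1)+\sum_{k=0}^Kw_k\,E\kappa_k(X), \tag{9}$$

where

$$\kappa_k(x)=d_k^{-3}\chi_k(x)I_{\{x\le d_k\}}+e^4B_K\,x\,I_{\{d_k<x\le\min(1,2d_k)\}}.$$

*Comparison with $\varphi$.* Fix $m\le K$. Put $D=d_m/4$ and $\alpha=B_mD^3/2$. Then $D^3\ge v$ and $1/128\le\alpha\le1/112$. We claim that

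$$\sum_{k=0}^m\kappa_k(x)\le\alpha\,\varphi_{D,v}(x)+\alpha\qquad\text{for all }x. \tag{10}$$

For $|x|\le D$, use $e^{2z}-e^z\le z+2z^2$, valid for $|z|\le1/4$. The left side of (10) is then at most $B_m(x+x^2/(2D))=\alpha\varphi_{D,v}(x)$.

For $x>D$, use $\chi_k(x)\le(e^2-e)x$ on $(0,d_k]$. The left side is at most $60B_Kx\le\alpha x/v$.

For $-1\le x<-D$, all terms are negative, and some $k\le m$ has $z=|x|/d_k\in(1/4,1]$. That term equals $-x^{-2}z^2e^{-z}(1-e^{-z})$. The factor $z^2e^{-z}(1-e^{-z})$ increases on $[1/4,1]$ and exceeds $0.01>\alpha$ at $z=1/4$.

For $x<-1$, the left side of (10) is negative and the right side is positive. This proves (10).

By (7) and (10), every partial sum of the numbers $E\kappa_k(X)$ is at most $1$. Summation by parts bounds the second term of (9) by $w_0\le2$. The first term is at most $3B_Kv\le1$. Now (8) gives $S_\infty\le(3+2L(K+1))/B_K\le CvL^2$. ∎

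### Proof of Theorem 3

Choose $v\ge V/2$ and $D$ as in (3), and take $\delta$ and $A$ from Lemma 2. Write $\ell=\ell(v)$. We may assume $T\le\ell$, because $v^{\gamma_T}\ge e^{-2/3}$ for $T\ge\lfloor\ell\rfloor$.

We use a small constant $c_0$ and then a large constant $C_0$. Until the last paragraph of the proof, $c$ and $C$ do not depend on them. Put

$$\varepsilon=c_0v,\qquad R=\frac{c_0}{A\delta^2\ell^4},\qquad \rho=\max(1,R)^{1/(T+1)}.$$

*The last test.* It has sample size $N=\lceil C_0\ell^6/\delta^2\rceil$. Its threshold is $-\delta/4$ in case (a) of Lemma 2, and $0$ otherwise. Let $\pi(z)$ be the probability that it keeps a move of gain $z$. Take $C_0$ large enough. In case (a),

$$\pi(z)\ge\tfrac12\ \text{ for }z\ge\delta/4,\qquad \pi(z)\le\varepsilon\ \text{ for }z\le0. \tag{11}$$

In case (b), $\pi(z)=\Phi(z\sqrt{N/2})$, where $\Phi$ is the standard gaussian distribution function. Then

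$$\pi(z)\le\varepsilon\ \text{ for }z\le-\delta/2,\qquad z\pi(z)\ge-N^{-1/2},\qquad z\pi(z)\ge\tfrac12\psi(z)-\varepsilon|z|. \tag{12}$$

Here $\psi(z)$ equals $0$ for $z<-D$, equals $z+z^2/D$ for $|z|\le D$, and equals $2z$ for $z>D$. The last inequality in (12) follows from the concavity of $\pi$ on $[0,D]$ and the identity $\pi(-z)=1-\pi(z)$.

We will construct a design whose highest move has $t$ steps and satisfies

$$t\ge\frac{R}{2\rho},\qquad \text{expected net gain}\ge cAvt,\qquad \text{observations}\le\frac{CC_0\ell^6}{\delta^2}. \tag{13}$$

If $T=0$ or $R<1$, use depth $0$, so that $t=1$. By (11) or (12), the expected net gain is at least $J_\delta/2-\varepsilon$ in case (a), and at least $(M_\delta+s_\delta/D)/2-\varepsilon$ in case (b). So (13) holds.

*The design.* Now let $T\ge1$ and $R\ge1$. Let $t_j$ be the largest power of two not exceeding $\rho^j$, and put $t=t_T$. Then $t\ge R/(2\rho)$ and $tA\delta^2\le c_0/\ell^4$. For $j<T$, put

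$$\theta_j=(\delta/4)\,\rho^{(T-j)/2},\qquad N_j=\lceil C_0\ell/\theta_j^2\rceil.$$

The tests of each order $j<T$ use $2N_jt/t_j\le CC_0\ell/\delta^2$ observations in one move of order $T$. This gives the last part of (13).

Call a test of order $j<T$ *faulty* if $|\zeta|>\theta_j/4$. For large $C_0$ this has probability at most $\varepsilon$. A test that is not faulty undoes only moves of negative gain. It remains to bound the expected net gain.

*Clean moves.* For moves of order less than $T$, we define cleanness, a credit and a length.

- A move of order $0$ is *clean* if its test is not faulty, and either $|X|\le\delta$ or the move is undone. Its *credit* is $XI_{\{|X|\le\delta\}}$ and its *length* is $1$.
- A move of higher order is clean if its test is not faulty, and either all its submoves are clean or the move is undone. If all submoves are clean, its credit and length are the sums of theirs. Otherwise both are $0$.

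The rule for credit and length is also applied at order $T$. Let $U_1,U_2,\dots$ be independent copies of the credit of a move of order $0$, conditioned to be clean. Put $\Sigma_k=U_1+\dots+U_k$. Induction on the order gives two properties.

(i) The net gain of a clean move is at least its credit.

(ii) Given that a move is clean and has length $k$, its credit is distributed as $\Sigma_k$.

For (ii), note that submoves are independent, and that the faultiness of a test is independent of the submoves.

Let $q_0$ be the probability that a move of order $0$ is not clean. An unclean move of order $0$ has a faulty test, or $X>\delta$, or $\delta<-X<2\theta_0$. By (5),

$$q_0\le\varepsilon+CA\delta^2+4\theta_0^2\Lambda_\delta\le Cc_0\le1/4.$$

Hence $|U_1|\le\delta$, $EU_1=\lambda M_\delta$ and $EU_1^2=\lambda s_\delta$ for some $\lambda\in[1/2,2]$. By (5) and $tA\delta^2\le1$,

$$E\Sigma_k^2\le CkA\delta^4\qquad(k\le t). \tag{14}$$

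*Quiet moves.* Put $\eta=\delta/(8(T+1))$. A move of order at most $T$ is *quiet* if the following hold.

- None of its steps has $X>\eta$ or $-\delta\le X<-\eta$.
- None of its tests of order less than $T$ is faulty.
- For every move of positive order contained in it, including itself, the credits of the clean submoves have a sum in $[-\eta,\eta]$.

By (5), property (ii), (14) and Chebyshev's inequality,

$$P\{\text{a move of order }j\text{ is not quiet}\}\le C\ell^3t_jA\delta^2. \tag{15}$$

Inside a quiet move, two further properties hold.

(iii) The net gain of a clean move equals its credit.

(iv) Suppose that a move of order $j$ has an unclean submove, or that $j=0$ and $X<-\delta$. Then it contains a step of gain $-x<-\delta$ such that the gain of the move before its test is at most $-x+j\eta\le-7x/8$.

Both follow by induction. For (iii), a gain in $[-\eta,\eta]$ passes any test that is not faulty, because $\eta<3\theta_j/4$. A clean move with an unclean submove, or with $j=0$ and $X<-\delta$, is undone and has credit $0$. For (iv), the clean submoves contribute at most $\eta$. Each unclean submove was kept and has negative gain, and one of them has gain at most $-x+(j-1)\eta$.

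A quiet unclean move of order $j<T$ was kept, so the step in (iv) has $\delta<x<2\theta_j$. Such a step is present with probability at most $4t_j\theta_j^2\Lambda_\delta\le CA\delta^2\rho^T$. Let $r_j$ be the probability that a move of order $j$ is not both clean and quiet. With (15), we obtain $r_j\le C\ell^3A\delta^2\rho^T$, and so

$$\sum_{j<T}\frac{t_{j+1}}{t_j}\,r_j\le C\ell^4A\delta^2\rho^{T+1}=Cc_0. \tag{16}$$

Consider one move of order $T$, with gain $Z$ before its last test. Note that $E|Z|\le t$. Its $i$-th step lies in one move of each order. The other submoves of these moves are called the *neighbors* of step $i$. Let $E_i$ be the following event.

- All neighbors of step $i$ are clean and quiet.
- The credits of the neighbors of each order have a sum in $[-\eta,\eta]$.
- The moves of order less than $T$ that contain step $i$ have tests that are not faulty.

The event $E_i$ is independent of $X_i$. By (14) and (16), $P\{E_i\}\ge1-Cc_0\ge3/4$.

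*Case (a).* On $E_i\cap\{X_i>\delta\}$, every move of order less than $T$ containing step $i$ is kept, and $Z\ge X_i-T\eta\ge7X_i/8$. These events are disjoint, since a quiet neighbor has no step of gain above $\eta$. By (11),

$$E\{Z\pi(Z)\}\ge\tfrac12\cdot\tfrac78\cdot\tfrac34\,tJ_\delta-\varepsilon t\ge cAvt.$$

*Case (b).* Let $\mathcal C$ be the event that all submoves are clean. On $\mathcal C$, let $U$ be the credit and $k$ the length of the whole move. Then $Z\ge U$, and given $\mathcal C$ and $k$, the credit $U$ is distributed as $\Sigma_k$. Step $i$ is counted in $k$ when $E_i$ holds and its own move of order $0$ is clean. Hence $E\{k;\mathcal C\}\ge t/2$.

Put $p(u)=u+u^2/D-4u^4/D^3$. Then $\psi(z)\ge p(u)$ whenever $z\ge u$. Indeed, $\psi$ increases on $[-D/2,\infty)$ and dominates $p$ there. For $u<-D/2$, we have $p(u)\le u<\min\psi$.

For $k\le t$, we have $k|EU_1|\le Cc_0\delta$ and $kEU_1^2\le Cc_0\delta^2$. Expanding the fourth power gives

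$$E\Sigma_k^4\le k\lambda\,(2\delta^2s_\delta+Cc_0\delta^3|M_\delta|).$$

Also $E\Sigma_k^2\ge k\lambda s_\delta$. By (b), (5) and $\delta=D/100$,

$$E\,p(\Sigma_k)\ge k\lambda AD^3\left(\tfrac1{16}-8\cdot10^{-4}-Cc_0\right)\ge kAD^3/64.$$

Outside $\mathcal C$, a quiet move has $Z\le-7\delta/8$, by (iv). Apply the third bound of (12) on $\mathcal C$, the first to quiet moves outside $\mathcal C$, and the second to all remaining moves. With (15),

$$E\{Z\pi(Z)\}\ge\frac{tAD^3}{256}-\varepsilon t-C\ell^3tA\delta^2N^{-1/2}\ge cAvt,$$

provided that $C_0$ is large. This proves (13).

Now fix $c_0$ and $C_0$. By (13), the speed is at least $cv/(\rho\ell^{10})$. Finally, $\rho\le\delta^{-2/(T+1)}\le10^4v^{-\gamma_T}$, because $v\le D^3$. ∎

### Proof of Theorem 4

Write $\ell=\ell(b)$. Since $\varphi_{D,v}(x)\le3x_+/v$ whenever $v\le D^3$, we have $V\le3b/2$. For the lower bound, take $D^3=v=b/(4\ell)$. Then $D\ge b$, and

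$$E\varphi_{D,v}(X)\ge b/D^3-\log(1/D)-1/2\ge1.$$

We turn to the bound on $S_T$, for finite $T$. With a large constant $C_1$, put

$$r=(C_1b\ell^2)^{-\gamma_T},\qquad x_j=r^{-(j+1)/2}\quad(-1\le j\le T).$$

Thus $x_T^3=C_1b\ell^2$. If $r\le4$, then $b^{-\gamma_T}\le C\ell^{4/3}$, and the assertion follows from $S_T\le b$. Assume therefore that $r>4$. Then $T+1\le\ell$ and $b\le x_j\le1$.

For $0\le j\le T$, apply the definitions preceding Lemma 3 with $x=x_j$ and $\varepsilon=b^4$. This gives the notions of a $j$-bad and a $j$-exceptional step, and the numbers $N_j,K_j$ of (6). We take $H_j=2(T+1)K_j$. The classes of $j$-bad steps are disjoint, because $x_{j+1}<x_j/2$.

We have $H_j\le C\ell^2/x_j^2$, with $C$ independent of $C_1$. Choose $C_1$ so large that

$$2bH_j\le x_j/2\qquad(0\le j\le T). \tag{17}$$

Put $m_0=1$ and $m_{j+1}=m_j+H_j$. Since $r>4$, we have $m_j\le C\ell^2/x_{j-1}^2$. Therefore

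$$m_j/N_j\le C\ell^3/r. \tag{18}$$

Fix a procedure with memory $T$ and budget $n$. Let $f_1,\dots,f_G$ be the good steps in the lineage of $W_n$, in order. Let $L_j$ be the number of $j$-bad steps in this lineage, and let $D_j$ be the total number of $j$-exceptional steps.

Call an index $i>m_{j+1}$ *$j$-covered* if, just after $f_i$ is made, the procedure holds a point that lies below $f_{i-m_{j+1}}$ but not below $f_{i-m_j}$. Such points are distinct for distinct $j$. They also differ from the two ends of $f_i$, which lie below $f_{i-1}$. Only $T+2$ points can be held, so **no index is $j$-covered for all $j=0,\dots,T$.**

Fix $j$. We count the indices that are not $j$-covered. Cut $f_1,\dots,f_G$ into consecutive blocks of $H_j$ steps, the last possibly shorter. Call a block *spoiled* if its first step is $j$-exceptional, or if a $j$-bad step of the lineage lies between its first and last steps.

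Let $i>m_{j+1}$, put $a=i-m_j$, and let $u$ be the first step in the block of $f_a$. Set aside the following indices $i$.

1. Those for which the block of $f_a$ is spoiled. There are at most $H_j(L_j+D_j)$ of them.
2. Those for which the block is not spoiled, and $f_a=u$ or $f_a$ is sealed early under $u$. There are at most $K_j$ per block, hence at most $K_j(G/H_j+1)$ in all.
3. Those for which at least $N_j$ observations are made between the steps $f_a$ and $f_i$. Each observation falls in at most $m_j$ of these time intervals, so there are at most $m_jn/N_j$ of them.

Consider any remaining $i$, at the moment just after $f_i$ is made. Fewer than $N_j$ observations have been made below $f_a$, so $f_a$ is not sealed under $u$ at this moment. The new point lies below $f_a$. Hence some held point lies below $u$ but not below $f_a$. The index of $u$ exceeds $a-H_j=i-m_{j+1}$, so $i$ is $j$-covered.

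Every index fails to be $j$-covered for some $j$. It follows that

$$G\le\sum_{j=0}^T\left[m_{j+1}+H_j(L_j+D_j)+K_j\Big(\frac G{H_j}+1\Big)+\frac{m_jn}{N_j}\right].$$

Since $\sum_jK_j/H_j=1/2$, this gives

$$G\le O(1)+2\sum_{j=0}^T\left[H_j(L_j+D_j)+\frac{m_jn}{N_j}\right],$$

where $O(1)$ does not depend on $n$ or on the procedure.

The progress $Q(W_0)-Q(W_n)$ is at most $bG-\sum_jx_jL_j/2$. By (17), the terms containing $L_j$ have a nonpositive total. By Lemma 3 and $H_j\le1/b$,

$$H_j\,E\{D_j\}\le3b^4H_j^2n\le3b^2n\le3n/r.$$

Together with (18), this yields

$$S_T(\mu_b)\le Cb\,\ell^4/r\le C\,b^{1+\gamma_T}\ell^6.$$

The case $T=\infty$ follows from $S_\infty\le b$. ∎
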